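\documentclass[11pt,envcountsame,envcountsect,runningheads]{llncs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\SHIQ}{$\mathcal{SHIQ}$\xspace}
\newcommand{\ALCQ}{$\mathcal{ALCQ}$\xspace}
\newcommand{\EXPTIME}{\textsc{ExpTime}\xspace}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Giant}{\mathit{Big}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\Cores}{\mathit{Cores}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\myEnd}{\mbox{}\hfill$\Box$}
\spnewtheorem*{explanation}{Explanation}{\bfseries}{\rmfamily}

\title{The Size of And-Or Graphs that Replace Integer~Linear~Feasibility~Checking in Tableaux}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{And-Or Graphs for Integer Linear Feasibility Checking}
\institute{}

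\begin{document}
\maketitle
\sloppy

\begin{abstract}
We determine how large an and-or graph must be to replace the integer feasibility test of a state in Nguyen's tableaux for \SHIQ, if one graph is to serve for all statuses of the state's successors. For $l$ number restrictions with numbers at most $B\le 2^l$, the worst-case size is $\min(B,l)^{(1/2+o(1))\,l}$ as $\min(B,l)\to\infty$. The lower bound needs no complexity assumption and allows cycles and arbitrary sharing of nodes. The same bounds hold for the monotone circuit size of integer feasibility with $l$ constraints and 0/1 coefficients.
\end{abstract}

%======================================================================
\section{Introduction}

Tableau procedures with global caching~\cite{Pratt,GoreNguyen} reduce satisfiability to the evaluation of an and-or graph. An or-node is closed once all its successors are closed, and an and-node is closed once one of them is. Qualified number restrictions fit this scheme badly, since a restriction can be met by many different combinations of successors. The usual rules search through these combinations by choosing and merging successors~\cite{HST} or by maintaining counters~\cite{Tobies}.

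Nguyen~\cite{Nguyen} obtained an \EXPTIME tableau procedure for \SHIQ with unary numbers by adding a third kind of node, which was later used for $\mathcal{SHOQ}$ as well~\cite{SHOQ}. In his calculus a state carries a system of linear constraints with 0/1 coefficients. There is a constraint for each number restriction and an integer variable $x_w$ for each successor $w$ created for these restrictions. When $w$ is closed, $x_w$ is set to~0. When the system becomes infeasible, the state is closed. Nguyen regards this test as essential for the complexity of his procedure, and he remarks that such states are more sophisticated than and-nodes. He does not say how much more.

This question has a precise meaning. The status of a state is a monotone function of the statuses of its successors, so some and-or graph computes it. Suppose there are $l$ constraints, $m$ variables and numbers up to~$B$. The enumeration used in~\cite[Section~2.2]{Nguyen} can be read as such a graph, with up to $m^{lB}$ and-nodes. Dynamic programming in the style of Papadimitriou~\cite{Papadimitriou} gives size $O(B)^l$. For systems of equations with $B\le 2^l$, the dynamic programs of Eisenbrand and Weismantel~\cite{EW} and of Jansen and Rohwedder~\cite{JR} give size $O(l)^l$. The latter authors also reach running time $O(l)^{l/2}$, but by the fast Fourier transform, which is not an and-or computation. As a system has at most $2^l$ different columns, one might hope for a graph of size $2^{O(l)}$.

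We show that, for $B\le 2^l$ and $\beta=\min(B,l)\to\infty$, the optimal worst-case size is
\[ \beta^{(1/2+o(1))\,l}. \]
Thus, for $B\le l$, the table of all $(B+1)^l$ counter values can be reduced to about its square root and no further. Beyond $B=l$ the leading term of the exponent stops growing. The main result is the lower bound. It already arises for \ALCQ concepts with one role and no nesting of restrictions. It concerns the size of the whole graph, and is not a lower bound on the running time of arbitrary algorithms.

The closest earlier result that we know is due to Knop, Pilipczuk and Wrochna~\cite{KPW}. Using detecting matrices, they showed that a $2^{o(l\log l)}$-time feasibility test for 0/1 systems would contradict the Exponential Time Hypothesis. This does not determine the constant in the exponent. Moreover, the hypothesis was refuted in 2026, as reported in~\cite{ETHdead}, and the substitute proposed there does not distinguish logarithmic factors in the exponent. Our bound is for a restricted model, which contains the dynamic programs above, but it is unconditional and has the exact constant.

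The new part of the proof is an encoding of constraint satisfaction problems by 0/1 inequalities that loses no constant factor. It combines Lindstr\"om's detecting matrices~\cite{Lindstrom}, in the Fourier form of Bshouty~\cite{Bshouty}, with Behrend's spheres~\cite{Behrend}. The use of Behrend's construction to keep many copies of a variable equal is taken from Abboud et al.~\cite{ABHS}, who work with large coefficients. We also need a lower bound for the encoded problem. For acyclic graphs, bounds of this kind come from dag-like lifting theorems~\cite{GGKS,LMMPZ}, with nearly optimal exponents in~\cite{dRFJNP,dRV}, and we claim no novelty for that case. Tableaux may have cycles, however, and unrolling them can square the size, which would cost half of our exponent. We therefore adapt the lifting argument to cyclic graphs and give it in full. The upper bound is the method of~\cite{EW} carried out in the Euclidean norm.

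Section~\ref{sec: prel} fixes the notation. Section~\ref{sec: main} defines the model, gives two examples, constructs the hard systems and states the results. The proofs are in Section~\ref{sec: proofs}, and Section~\ref{sec: conc} discusses what they leave open.

%======================================================================
\section{Preliminaries}\label{sec: prel}

\subsection{Notation and Semantics}

We write $[k]=\{1,\ldots,k\}$. Logarithms are binary and $\|\cdot\|$ is the Euclidean norm.

Only a small fragment of \SHIQ is needed. It has concept names $A_1,\ldots,A_l$ and one role name~$r$. A {\em Boolean concept} is built from these concept names, $\top$ and $\bot$ by $\lnot$, $\sqcap$ and $\sqcup$. An element of an interpretation satisfies $\forall r.E$ if all its $r$-successors satisfy~$E$. It satisfies $\ge\!b\,r.A$ (resp.\ $\le\!b\,r.A$) if at least (resp.\ at most) $b$ of its $r$-successors satisfy~$A$. For $w\in\{0,1\}^l$, let $T_w$ be the conjunction of the $A_i$ with $w_i=1$ and the $\lnot A_i$ with $w_i=0$.

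\subsection{The Integer Feasibility Problem of a State}

An {\em $(l,B)$-system} $P$ consists of a set $W\subseteq\{0,1\}^l$ of {\em columns} and the constraints
\[ \sum_{w\in W} w_i\cdot x_w \ \bowtie_i\ b_i \qquad (i\in[l]), \]
where $\bowtie_i\;\in\{\le,\ge\}$, $b_i\in\{0,\ldots,B\}$, and the variables range over the natural numbers. This is the IFDL problem of~\cite{Nguyen} with equal columns identified. (In a tableau, successors with equal columns can be put under one or-node.) We also call the constraints {\em rows}. A system with fewer rows is made an $(l,B)$-system by adding rows $0\ge 0$.

For $O\subseteq W$, the system $P[O]$ is $P$ together with $x_w=0$ for all $w\notin O$. One should think of $O$ as the set of successors that are not closed.

The following result is used for the upper bound only.

\begin{theorem}[Banaszczyk~\cite{Banaszczyk}]\label{thm: Ban}
There is a constant $c_0$ such that, for all $v_1,\ldots,v_L\in\mathbb{R}^l$ of norm at most~1, there are signs $\sigma_1,\ldots,\sigma_L\in\{-1,1\}$ with $\|\sigma_1v_1+\cdots+\sigma_jv_j\|\le c_0(\sqrt{l}+\sqrt{\log L})$ for all $j\in[L]$.
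\end{theorem}

%======================================================================
\section{And-Or Graphs for Number Restrictions}\label{sec: main}

\subsection{The Framework}

An {\em and-or graph over} a set $W$ is a finite rooted directed graph, possibly with cycles. Each node is an and-node, an or-node or a leaf. A leaf has no successors and is labeled by an element of~$W$. The {\em size} of the graph is the number of its nodes and edges.

Given $O\subseteq W$, the set of {\em closed} nodes is the least set that contains
\begin{itemize}
\item every leaf whose label is not in $O$,
\item every and-node with a closed successor,
\item every or-node all of whose successors are closed.
\end{itemize}
The graph {\em accepts} $O$ if its root is not closed. Note that an and-node without successors is never closed, and that an acyclic and-or graph is a monotone Boolean circuit.

A graph {\em simulates} a system $P$ with columns $W$ if, for all $O\subseteq W$, it accepts $O$ iff $P[O]$ is feasible. Let $s(l,B)$ be the least number such that every $(l,B)$-system is simulated by a graph of at most that size.

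The same notion can be expressed without mentioning columns. An {\em $(l,B)$-concept} has the form
\[ C=(\bowtie_1\!b_1\,r.A_1)\sqcap\cdots\sqcap(\bowtie_l\!b_l\,r.A_l)\qquad\textrm{with all } b_i\le B. \]
An {\em expansion} of $C$ is an and-or graph whose leaves are labeled by Boolean concepts and which is correct in every context $\forall r.E$. That is, for every Boolean concept~$E$, the concept $C\sqcap\forall r.E$ is satisfiable iff the graph accepts $\{D\mid D\sqcap E\textrm{ is satisfiable}\}$.

\begin{remark}
An expansion describes rules that process the number restrictions and pass $E$ on to the successors without inspecting it. The inner nodes may stand for anything, such as counters, partial mergers or cuts on arithmetical statements. The graph need not be efficiently constructible. \myEnd
\end{remark}

\subsection{Illustrative Examples}

\begin{example}
Take three rows ``$\ge 1$'', a fourth row ``$\le 2$'', and the columns $(1,1,0,1)$, $(1,0,1,1)$ and $(0,1,1,1)$. Then $P[O]$ is feasible iff $|O|\ge 2$. The state is thus a majority gate. It is simulated by an or-node above three and-nodes. \myEnd
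\end{example}

\begin{example}\label{ex: gadget}
This example shows how 0/1 columns can express an equation between larger numbers. Index eight rows by $\{0,1\}^3$ and split the strings of even weight into the lists $(000,011)$ and $(101,110)$. For $j,a\in\{1,2\}$, let $f_{j,a}$ have ones exactly at the first $a$ strings of list~$j$. Let $f_{0,a}=\one-f_{1,a}-f_{2,a}$, where $\one$ is the all-ones vector. This is again a 0/1 vector.

Consider $f_{0,a}+f_{1,a'}+f_{2,a''}$. Adding its entries at the even strings and subtracting those at the odd strings gives $a'+a''-2a$. If $a=a'=a''$, then the vector is exactly~$\one$, whatever the common value is. So three agreeing vectors leave no trace of their value, and the same rows can be used for further equations. \myEnd
\end{example}

\subsection{The Hard Systems}\label{sec: hard}

The construction has three parameters: a real $0<\delta<1/18$ and positive integers $k$ and~$t$. Put
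\[ h=\lceil 4/\delta^2\rceil,\qquad d=h-1,\qquad Q=\lfloor 2^{(1/2-\delta)k-1}/d\rfloor, \]
\[ \mS=\{S\subseteq[k] : |S|\ge(1/2-\delta)k\},\qquad n=|\mS|,\qquad p=hn. \]
We assume that $k$ is large enough to have $Q\ge1$.

\subsubsection*{The Constraint Graph:}
Let $V=[h]\times\mS$, so that $|V|=p$. The sets $\{\gamma\}\times\mS$ are the {\em parts} of~$V$. Fix a $d$-regular graph $H=(V,\mE)$ with no edge inside a part and with the following property:
\begin{equation}\label{eq: exp}
\textrm{any two disjoint sets of at least $\delta p$ vertices each are joined by an edge.}
\end{equation}
Lemma~\ref{lem: graph} shows that $H$ exists. At each vertex $v$, number the edges in the set $\mE(v)$ of incident edges from 1 to~$d$.

\subsubsection*{The Alphabet:}
Classify the vectors $a\in[Q]^t$ by the two values $\sum_i a_i$ and $\sum_i a_i^2$. Let $\Sigma$ be a largest class and $M=|\Sigma|$. There are at most $tQ\cdot tQ^2$ classes, so
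\begin{equation}\label{eq: M}
Q^{t-3}/t^2\ \le\ M\ \le\ 2^{tk}.
\end{equation}
An {\em assignment} is an element of $\Sigma^V$. A {\em pair} is a map $\tau:\{u,v\}\to\Sigma$ with $\{u,v\}\in\mE$. For an assignment $x$, let $O_x$ be the set of its restrictions to the edges of~$H$. A set $O$ of pairs is {\em solvable} if $O_x\subseteq O$ for some~$x$.

\subsubsection*{The Digits:}
For $S\in\mS$, the set $\{0,1\}^S$ contains $2^{|S|-1}\ge dQ$ strings of even weight. Choose $d$ disjoint lists of $Q$ such strings each. For $j\in[d]$ and $a\in[Q]$, define $f_{S,j,a}:\{0,1\}^k\to\{0,1\}$ by
\[ f_{S,j,a}(\xi)=1 \quad\textrm{iff}\quad \xi|_S \textrm{ is among the first $a$ strings of list } j. \]
Put $f_{S,0,a}=\one-\sum_{j=1}^d f_{S,j,a}$. This function is 0/1-valued because the lists are disjoint.

\subsubsection*{The Rows and Columns:}
The system $P_{\delta,k,t}$ has two kinds of rows:
\begin{itemize}
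\item a {\em data row} ``$\le n$'' for each $(\gamma,i,\xi)\in[h]\times[t]\times\{0,1\}^k$,
\item a {\em selector row} ``$\ge1$'' for each vertex and each edge of $H$.
\end{itemize}
Their total number is $ht2^k+p+pd/2\le h2^k(t+h)$.

For $v=(\gamma,S)\in V$, $0\le j\le d$ and $a\in\Sigma$, let $F_{v,j,a}$ be the vector that has the entry $f_{S,j,a_i}(\xi)$ in the data row $(\gamma,i,\xi)$, for all $i$ and $\xi$, and 0 in all other rows. The columns are the following.
\begin{itemize}
\item For $v\in V$ and $a\in\Sigma$, the {\em vertex column} $w_{v,a}$ is $F_{v,0,a}$ with an additional 1 in the selector row of~$v$.
\item Let $\tau$ be a pair on $e=\{u,v\}$, where $e$ has number $j$ at $u$ and number $j'$ at~$v$. The {\em edge column} $w_\tau$ is $F_{u,j,\tau(u)}+F_{v,j',\tau(v)}$ with an additional 1 in the selector row of~$e$.
\end{itemize}
The columns are pairwise different. They are 0/1 vectors, since the ends of an edge lie in different parts.

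\begin{explanation}
A solution names $d+1$ values for each vertex: one in a vertex column and one for each incident edge. The data rows will force the first value to be the average of the others. As $\Sigma$ lies on a sphere, all of them are then equal. The $n\approx2^k$ vertices of a part share the same $t2^k$ rows, and each carries about $tk/2$ bits. A row therefore carries about $\frac12\log n$ bits, which is the source of the constant $1/2$. \myEnd
\end{explanation}

\subsection{Properties of the Systems and the Main Results}

\begin{lemma}[Encoding]\label{lem: enc}
Let $O$ be a set of pairs, and let $O^+$ consist of all vertex columns and the columns $w_\tau$ with $\tau\in O$. Then $P_{\delta,k,t}[O^+]$ is feasible iff $O$ is solvable.
\end{lemma}

For the next lemma, put
\[ q=2^{d-1},\qquad R=\lceil p\log(2qM^2)\rceil+1,\qquad \kappa=2pqR,\qquad K=((p+1)\kappa)^p. \]

\begin{lemma}[Hardness]\label{lem: hard}
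Every and-or graph over the pairs that accepts exactly the solvable sets has size greater than $M^{(1-3\delta)p}/(2K^2)$.
\end{lemma}

\begin{theorem}\label{thm: main}
Let $1\le B\le 2^l$ and $\beta=\min(B,l)$.
\begin{enumerate}
\item For every $\eps>0$ there is $\beta_0$ such that $\beta\ge\beta_0$ implies $s(l,B)\ge\beta^{(1/2-\eps)l}$. This is witnessed by a system with at-most numbers bounded by $\beta$ and at-least numbers bounded by~1. If $B\ge l$, it has at most $l^{c(\eps)}$ columns, where $c(\eps)$ depends only on~$\eps$.
\item There is an absolute constant $c$ such that every $(l,B)$-system is simulated by an acyclic graph of size at most $(c\beta)^{l/2}$.
\end{enumerate}
\end{theorem}

In~\cite{Nguyen}, the systems arising from a knowledge base of size $N$ are treated as $(N,N)$-systems for unary coding and as $(N,2^N)$-systems for binary coding. By the theorem, both $s(N,N)$ and $s(N,2^N)$ are $N^{(1/2+o(1))N}$. This is a statement about these two classes of systems, whose members need not come from knowledge bases of size~$N$. For concepts we have the following.

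\begin{corollary}\label{cor: concepts}
Let $1\le B\le2^l$ and $\beta=\min(B,l)$. The size of a smallest expansion of an $(l,B)$-concept is, in the worst case, $\beta^{(1/2+o(1))l}$ as $\beta\to\infty$.
\end{corollary}

In comparison, the calculus of~\cite{Nguyen} handles the restrictions of such a concept by one state with at most $2^l$ successors.

%======================================================================
\section{Proofs}\label{sec: proofs}

\subsection{Correctness of the Encoding}

\begin{lemma}\label{lem: graph}
A graph $H$ as required in Section~\ref{sec: hard} exists.
\end{lemma}

\begin{proof}
Join every two parts by a uniformly random perfect matching, independently. The result is $d$-regular and has no edge inside a part. A random matching has no edge between given sets of sizes $a$ and $b$ on its two sides with probability at most $(1-b/n)^a\le e^{-ab/n}$.

Let $U_1,U_2$ be disjoint sets of size at least $\delta p$, having $a_\gamma$ and $b_\gamma$ vertices in part~$\gamma$. The matching between parts $\gamma$ and $\gamma'$ contains no edge between $U_1$ and $U_2$ with probability at most $\exp(-(a_\gamma b_{\gamma'}+a_{\gamma'}b_\gamma)/(2n))$. Moreover,
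\[ \sum_{\gamma\ne\gamma'}a_\gamma b_{\gamma'}\ \ge\ |U_1|(|U_2|-n)\ \ge\ pn(\delta^2h-\delta)\ \ge\ 3pn. \]
So $U_1$ and $U_2$ are not joined with probability at most $e^{-3p/2}$. There are at most $3^p$ choices of the two sets, and $3e^{-3/2}<1$. \myEnd
\end{proof}

\begin{proof}[of Lemma~\ref{lem: enc}]
Every column has a 1 in exactly one selector row. A {\em selection} is a set of columns containing exactly one column for each selector row.

Suppose $O_x\subseteq O$, and select the columns $w_{v,x(v)}$ for $v\in V$ and $w_\tau$ for $\tau\in O_x$. Since $\sum_{j=0}^d f_{S,j,a}=\one$, each vertex contributes exactly 1 to each data row of its part. Every data row thus has sum exactly~$n$, and the system is feasible.

Conversely, suppose the system has a solution. Its support contains a selection, in which every data row has sum at most~$n$. This selection names a value $a^{v,j}\in\Sigma$ for each $v\in V$ and $0\le j\le d$, and its sum on the data rows is $\sum_{v,j}F_{v,j,a^{v,j}}$.

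The number of ones in $F_{v,j,a}$ depends on $a$ only through $\sum_i a_i$, which is constant on~$\Sigma$. Hence all selections have the same total number of ones in the data rows. By the computation above, applied to an arbitrary assignment, this total is $n$ times the number of data rows. So every data row of our selection has sum exactly $n$:
\begin{equation}\label{eq: rows}
\sum_{S'\in\mS}\ \sum_{j=0}^d f_{S',\,j,\,a_i^{(\gamma,S'),j}}\ =\ n\cdot\one \qquad\textrm{for all }\gamma\in[h],\ i\in[t].
\end{equation}

For $S\in\mS$ and $f:\{0,1\}^k\to\mathbb{R}$, define
\[ \lambda_S(f)=2^{|S|-k}\sum_{\xi\in\{0,1\}^k}(-1)^{\sum_{i\in S}\xi_i}f(\xi). \]
This linear functional vanishes on every function that is independent of some coordinate in~$S$. Thus $\lambda_S(\one)=0$, and $\lambda_S(f_{S',j,a})=0$ if $S\not\subseteq S'$. Since the lists consist of strings of even weight, $\lambda_S(f_{S,j,a})=a$ for $j\ge1$ and $\lambda_S(f_{S,0,a})=-da$.

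Call $v$ {\em unanimous} if $a^{v,0}=\cdots=a^{v,d}$. Suppose some vertex $v=(\gamma,S)$ is not unanimous, and choose it with $|S|$ as large as possible. Apply $\lambda_S$ to~(\ref{eq: rows}). The sets $S'\not\supseteq S$ contribute~0. For $S'\supsetneq S$, the vertex $(\gamma,S')$ is unanimous, so the inner sum is $\one$ and also contributes~0. Only $S'=S$ remains. As this holds for every $i$, we get $\sum_{j=1}^d a^{v,j}=d\,a^{v,0}$. All elements of $\Sigma$ have the same norm, and therefore
\[ \sum_{j=1}^d\|a^{v,j}-a^{v,0}\|^2=2d\,\|a^{v,0}\|^2-2\Big\langle\sum_{j=1}^d a^{v,j},\,a^{v,0}\Big\rangle=0. \]
So $v$ is unanimous, a contradiction.

Hence all vertices are unanimous. For $x(v)=a^{v,0}$, the selected edge columns are the $w_\tau$ with $\tau\in O_x$, and so $O_x\subseteq O$. \myEnd
\end{proof}

\subsection{Hardness}

The unsolvable sets used in the proof of Lemma~\ref{lem: hard} come from Tseitin's parity constraints~\cite{Tseitin}. Given a small graph, we fix one such set and show that its root is not closed. The argument needs no topological order of the nodes.

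\subsubsection*{Patterns.}
Call $I\subseteq V$ {\em narrow} if $|I|\le(1-3\delta)p$. For narrow $I$, the graph $H-I$ has exactly one component with at least $\delta p$ vertices. Indeed, two such components would contradict~(\ref{eq: exp}). If there were none, some union of components would have size in $[\delta p,2\delta p)$, and this union and the rest of $H-I$ would contradict~(\ref{eq: exp}). Denote this component by $\Giant(I)$. If $I\subseteq I'$ are narrow, then $\Giant(I')\subseteq\Giant(I)$.

Fix $v_0\in\Giant(\emptyset)$. Let $\Omega_v$ be the set of maps $\mE(v)\to\{0,1\}$ whose sum is odd if $v=v_0$ and even otherwise. Then $|\Omega_v|=q$. A {\em defect} of $\varphi:\mE\to\{0,1\}$ is a vertex $v$ with $\varphi|_{\mE(v)}\notin\Omega_v$. Every $\varphi$ has a defect, since summing over all vertices counts each edge twice.

A {\em pattern} on $I$ is an element $z$ of $\prod_{v\in I}\Omega_v$. It is {\em good} if $I$ is narrow and there is $\varphi$ such that $\varphi|_{\mE(v)}=z_v$ for all $v\in I$ and $\varphi$ has exactly one defect, which lies in $\Giant(I)$.

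\begin{lemma}\label{lem: good}
The empty pattern is good, and so is every restriction of a good pattern. A good pattern on $I$ extends to a good pattern on any narrow $I'\supseteq I$.
\end{lemma}

\begin{proof}
For the first claim take $\varphi=0$. The second follows from the monotonicity of $\Giant$. For the third, take a witness $\varphi$ and a path in $H-I$ from its defect to a vertex of $\Giant(I')\subseteq\Giant(I)$. Flipping $\varphi$ along the path moves the defect to that vertex, which is outside~$I'$, and changes no edge incident to~$I$. The new map defines the required pattern. \myEnd
\end{proof}

\subsubsection*{Cores.}
For a partial assignment $\alpha$, write $|\alpha|=|\dom\,\alpha|$. A probability distribution $\mu$ on the assignments extending $\alpha$ is {\em $\alpha$-spread} if
\[ \mu\{x\mid x\supseteq\eta\}\le\kappa^{-|\eta|} \]
for every partial assignment $\eta$ with $\dom\,\eta\cap\dom\,\alpha=\emptyset$. We call $\alpha$ a {\em core} of $Y\subseteq\Sigma^V$ if some $\alpha$-spread distribution is supported in~$Y$. Every $x\in Y$ is a core of~$Y$. Spreadness is the notion used in~\cite{ALWZ}. The next two lemmas are versions of the counting of minimal sets in~\cite{AlonBoppana} and of the full range lemma in~\cite{LMMPZ}.

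\begin{lemma}\label{lem: few}
Let $Y\subseteq\Sigma^V$, let $\alpha$ be a partial assignment and let $\dom\,\alpha\subseteq J\subseteq V$. Among the cores of $Y$ that extend $\alpha$, at most $\kappa^{|J|-|\alpha|}$ inclusion-minimal ones have domain~$J$.
\end{lemma}

\begin{proof}
Let $\mB$ be the set of these minimal cores with domain $J$, and let $\mB_\theta$ be the set of its members that extend~$\theta$. If the claim fails, there is a maximal $\theta\supseteq\alpha$ with $\dom\,\theta\subseteq J$ and $|\mB_\theta|>\kappa^{|J|-|\theta|}$. We have $\dom\,\theta\ne J$, since otherwise $|\mB_\theta|\le1$. By maximality, $|\mB_{\theta\cup\eta}|\le\kappa^{-|\eta|}|\mB_\theta|$ whenever $\dom\,\eta\subseteq J\setminus\dom\,\theta$.

Draw $\alpha'$ uniformly from $\mB_\theta$, and then draw $x$ from an $\alpha'$-spread distribution supported in~$Y$. Let $\dom\,\eta$ be disjoint from $\dom\,\theta$, and split $\eta$ into its part $\eta_1$ inside $J$ and its part $\eta_2$ outside~$J$. Then $x\supseteq\eta$ has probability at most $\kappa^{-|\eta_1|}\kappa^{-|\eta_2|}$. So $\theta$ is a core of $Y$ extending $\alpha$. This contradicts the minimality of the members of $\mB_\theta$. \myEnd
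\end{proof}

A {\em table} $y$ gives an element $y_{v,a}\in\Omega_v$ for each $v\in V$ and $a\in\Sigma$. For a partial assignment $\alpha$, let $y(\alpha)$ be the pattern $(y_{v,\alpha(v)})_{v\in\dom\,\alpha}$. In a {\em random} table the entries are uniform and independent.

\begin{lemma}\label{lem: hit}
Let $\mu$ be $\alpha$-spread and let $J=V\setminus\dom\,\alpha$. Suppose a pattern $z^x$ on $J$ is given for each $x$ in the support of~$\mu$. For a random table $y$, with probability at least $1-2^{-R}$, some $x$ in the support satisfies $y(x|_J)=z^x$.
\end{lemma}

\begin{proof}
Give each $(v,a)\in V\times\Sigma$ a uniformly random color from $[R]$, independently of each other and of~$y$. Say that $x$ is an {\em $i$-hit} if $y(x|_J)=z^x$ and all $(v,x(v))$ with $v\in J$ have color~$i$. Put
\[ Z_i=(qR)^{|J|}\cdot\mu\{x\mid x\textrm{ is an $i$-hit}\}. \]
Then $\mathbb{E}Z_i=1$. If $x$ and $x'$ agree on exactly $j$ vertices of $J$, then both are $i$-hits with probability at most $(qR)^{j-2|J|}$. Hence, for independent $x,x'$ drawn from $\mu$,
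\[ \mathbb{E}Z_i^2\ \le\ \sum_{I\subseteq J}(qR)^{|I|}\Pr[x|_I=x'|_I]\ \le\ \Big(1+\frac{qR}{\kappa}\Big)^{p}\ \le\ e^{1/2}\ <\ 2. \]
By the Cauchy--Schwarz inequality, $\Pr[Z_i=0]\le1/2$.

We can therefore fix a coloring for which the conditional probabilities $\pi_i$ of $Z_i=0$ satisfy $\sum_i\pi_i\le R/2$. For a fixed coloring, these $R$ events depend on disjoint sets of entries of $y$ and so are independent. If no $x$ is as required, all of them occur. This has probability $\prod_i\pi_i\le2^{-R}$, by the inequality of arithmetic and geometric means. \myEnd
\end{proof}

\begin{proof}[of Lemma~\ref{lem: hard}]
Suppose that $G$ accepts exactly the solvable sets and has size $s\le M^{(1-3\delta)p}/(2K^2)$. Then $s\le M^p$. Also $M\ge2\kappa$, because $s\ge1$.

For a node $g$, let $\Pos(g)$ be the set of assignments $x$ such that $g$ is not closed for~$O_x$. For the root $\nu$ we have $\Pos(\nu)=\Sigma^V$. For a leaf with label $\tau$, the set $\Pos(g)$ consists of the extensions of~$\tau$. For an and-node (resp.\ or-node), it is the intersection (resp.\ union) of the sets of its successors.

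\medskip
\noindent{\em Step 1: pruning.}
Start with $X=\Sigma^V$ and $\Cores(g)=\{\emptyset\}$ for all nodes~$g$. Apply the following operations as long as one of them changes something.
\begin{enumerate}
\item[(a)] If $\alpha\in\Cores(g)$ is not a core of $\Pos(g)\cap X$, replace it by the minimal ones among the cores of $\Pos(g)\cap X$ that extend~$\alpha$. There may be none.
\item[(b)] If $(g,g')$ is an edge of $G$, $\alpha\in\Cores(g)$, $\alpha'\in\Cores(g')$ and $\dom\,\alpha\cup\dom\,\alpha'$ is not narrow, delete from $X$ all common extensions of $\alpha$ and~$\alpha'$.
\end{enumerate}
At all times, every $x\in\Pos(g)\cap X$ extends a member of $\Cores(g)$. Operation~(a) preserves this because $x$ is itself a core.

As $X$ only shrinks, a partial assignment removed from $\Cores(g)$ never returns, and so it is replaced only once. Everything that ever belongs to $\Cores(g)$ descends from $\emptyset$ by replacements along a chain of domains $\emptyset=J_0\subsetneq\cdots\subsetneq J_j$. By Lemma~\ref{lem: few}, a fixed chain yields at most $\prod_i\kappa^{|J_i|-|J_{i-1}|}\le\kappa^p$ partial assignments. A chain is determined by the step, if any, at which each vertex enters, so there are at most $(p+1)^p$ chains. Thus at most $K$ partial assignments ever belong to $\Cores(g)$.

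It follows that (b) is applied at most $sK^2$ times and that the process stops. Each application deletes at most $M^{3\delta p}$ assignments, so $|X|\ge M^p/2$ throughout. Under the uniform distribution on $X$, a nonempty $\eta$ is extended with probability at most $2M^{-|\eta|}\le\kappa^{-|\eta|}$. Hence $\emptyset$ is never removed from $\Cores(\nu)$.

From now on, $X$ and $\Cores(g)$ have their final values. For each $g$ and $\alpha\in\Cores(g)$, fix an $\alpha$-spread distribution $\mu_{g,\alpha}$ supported in $\Pos(g)\cap X$.

\medskip
\noindent{\em Step 2: choosing a table.}
A {\em task} consists of an inner node $g$, some $\alpha\in\Cores(g)$, a good pattern $z$ on $\dom\,\alpha$ and, if $g$ is an and-node, a successor $g'$ of~$g$. For each task and each $x$ in the support of $\mu_{g,\alpha}$, make the following choices.
\begin{itemize}
\item Choose a successor $g_x$ of $g$ with $x\in\Pos(g_x)$. If $g$ is an and-node, take $g_x=g'$.
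\item Choose $\alpha_x\in\Cores(g_x)$ with $\alpha_x\subseteq x$. The set $\dom\,\alpha\cup\dom\,\alpha_x$ is narrow, since otherwise (b) would delete~$x$.
\item By Lemma~\ref{lem: good}, extend $z$ to a good pattern on this set. Extend it further to $V$ arbitrarily, and let $z^x$ be the part outside $\dom\,\alpha$.
\end{itemize}
There are at most $s(1+qM)^p\le(2qM^2)^p<2^R$ tasks. By Lemma~\ref{lem: hit} and the union bound, there is one table $y$ such that, for every task, $y(x)$ agrees with $z^x$ outside $\dom\,\alpha$ for some $x$ in the support of $\mu_{g,\alpha}$. Fix this table.

Let $O$ be the set of the pairs $\tau$, on any edge $e=\{u,v\}$, that satisfy
\[ y_{u,\tau(u)}(e)=y_{v,\tau(v)}(e). \]
If $O_x\subseteq O$, then $y(x)$ would define a map $\mE\to\{0,1\}$ without a defect. So $O$ is not solvable.

\medskip
\noindent{\em Step 3: $G$ accepts $O$.}
Call a node $g$ {\em alive} if $y(\alpha)$ is good for some $\alpha\in\Cores(g)$. The root is alive, since $\emptyset\in\Cores(\nu)$.

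Let $g$ be an inner node that is alive because of $\alpha$. Take a task with this $g$ and $\alpha$ and with $z=y(\alpha)$, and let $x$ be the assignment provided for it by Step~2. Then $y(\alpha\cup\alpha_x)$ is the good extension of $z$ chosen there. Its restriction $y(\alpha_x)$ is good, so $g_x$ is alive. Hence an alive or-node has an alive successor, and all successors of an alive and-node are alive.

Let $g$ be a leaf with label $\tau$ on $e=\{u,v\}$ that is alive because of~$\alpha$. All assignments in the support of $\mu_{g,\alpha}$ extend~$\tau$. As this distribution is $\alpha$-spread and $\kappa>1$, both $u$ and $v$ lie in $\dom\,\alpha$, and $\tau\subseteq\alpha$. The good pattern $y(\alpha)$ comes from a single map on the edges, so it gives $e$ the same value at $u$ and at~$v$. Thus $\tau\in O$.

Consequently, the set of nodes that are not alive satisfies the three conditions in the definition of closed nodes for~$O$. It therefore contains all closed nodes. So the root is not closed, and $G$ accepts an unsolvable set. This is a contradiction. \myEnd
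\end{proof}

\subsection{The Lower Bound}

\begin{proof}[of Theorem~\ref{thm: main}, part 1]
We may assume $\eps<1/2$. Put $\delta=\eps/9$, which determines $h$, and put $t_0=\lceil(h+1)/\delta\rceil$. Let $k$ be the largest integer with $h2^k(t_0+h)\le\beta$, and let
\[ t=\lfloor l/(h2^k)\rfloor-h\ \ge\ t_0. \]
The system $P=P_{\delta,k,t}$ has at most $h2^k(t+h)\le l$ rows. Its at-most numbers are $n\le\beta$ and its at-least numbers are~1. If $\beta=l$, then $t<2(t_0+h)$, and by~(\ref{eq: M}) there are at most $lM^2\le l^{2t+1}$ columns.

We have $k=\log\beta-O_\delta(1)$. For $\beta_0$ large enough in terms of $\delta$, the following estimates hold.
\begin{itemize}
\item $k\ge(1-\delta)\log\beta$, and $n\ge(1-\delta)2^k$ by the law of large numbers.
\item Since $l<h2^k(t+h+1)\le(1+\delta)h2^kt$, we get $pt\ge(1-\delta)^2l$.
\item Since $\log Q\ge(1/2-2\delta)k$, $t\ge3/\delta$ and $2\log t\le\delta tk/2$, inequality~(\ref{eq: M}) gives $\log M\ge(1/2-3\delta)tk$.
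\item Since $p\le h2^k$, $R\le p(h+2tk)+2$ and $t\ge8/\delta$, we get
\[ \log((p+1)\kappa)\ \le\ 3k+\log(tk)+O_\delta(1)\ \le\ 4k+t\ \le\ \delta tk. \]
\end{itemize}

Let $G$ simulate $P$ and have size~$s$. Turn the leaves labeled by vertex columns into and-nodes without successors, and relabel each leaf $w_\tau$ by~$\tau$. By Lemma~\ref{lem: enc}, the resulting graph accepts exactly the solvable sets. Lemma~\ref{lem: hard} yields
\begin{align*}
\log s &\ \ge\ \big((1-3\delta)(1/2-3\delta)-2\delta\big)\,ptk-1\ \ge\ (1/2-7\delta)\,ptk\\
&\ \ge\ (1/2-7\delta)(1-\delta)^3\,l\log\beta\ \ge\ (1/2-\eps)\,l\log\beta,
\end{align*}
as required. \myEnd
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[of Theorem~\ref{thm: main}, part 2]
Let $P$ be an $(l,B)$-system with right-hand side $b$. We may assume $b\ne0$. A {\em step} is a nonzero vector in $\{0,1\}^l$. A {\em slack step} is the unit vector of an at-most row. A column $w$ {\em yields} a step $a$ if $a_i=w_i$ in all at-most rows and $a_i\le w_i$ in all at-least rows. A step is {\em available} for $O$ if it is a slack step or some $w\in O$ yields it.

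The system $P[O]$ is feasible iff $b$ is a sum of available steps. Given a solution, list its columns with their multiplicities, erase the surplus ones in the at-least rows, drop zero vectors and add slack steps. Conversely, drop the slack steps from such a sum and replace each other step by a column in $O$ that yields it.

Let $b=a^1+\cdots+a^L$ be a sum of steps, so that $L\le lB$. The vectors $v_j=a^j-b/L$ sum to zero and satisfy
\[ \|v_j\|\le\sqrt l,\qquad \sum_j\|v_j\|^2\le\sum_j\|a^j\|^2\le lB. \]
Take them in any order. If each sign is chosen so that the new term has a nonpositive inner product with the signed sum so far, then all signed partial sums have norm at most $\sqrt{lB}$. Since $L\le l2^l$, Theorem~\ref{thm: Ban} gives signs for which they have norm $O(l)$. Taking the better choice gives the bound $\rho=c_1\sqrt{l\beta}$ for an absolute constant~$c_1$.

We pass from signs to an order by Chobanyan's argument~\cite{Chobanyan}. Take an order that minimizes the largest norm $\rho'$ of a partial sum, and choose signs for it as above. Let $s_j$ and $s'_j$ be its unsigned and signed partial sums. Now list the vectors with sign $+$ in their order, followed by those with sign $-$ in reverse order. Every partial sum of the new order has the form $(s_j+s'_j)/2$ or $-(s_j-s'_j)/2$. Hence $\rho'\le(\rho'+\rho)/2$, that is, $\rho'\le\rho$.

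Thus the steps can be ordered so that all their partial sums lie in
\[ U=\{u\in\mathbb{N}^l\mid u\textrm{ is within distance $\rho$ of the segment from $0$ to }b\}, \]
a set that does not depend on~$O$. It is covered by $lB+1$ balls of radius $\rho+1$. Placing a unit cube around each integer point and comparing volumes gives
\[ |U|\ \le\ (lB+1)\,(2\pi e/l)^{l/2}\,(\rho+1+\sqrt l/2)^l\ \le\ (c_2\beta)^{l/2} \]
for an absolute constant~$c_2$.

The graph has root $g_b$, one leaf for each column, and the following inner nodes.
\begin{itemize}
\item For each step $a$ there is a node $g^a$. If $a$ is a slack step, it is an and-node without successors. Otherwise it is an or-node above the leaves of the columns that yield~$a$.
\item The node $g_0$ is an and-node without successors.
\item For $u\in U\setminus\{0\}$, the node $g_u$ is an or-node. For each step $a$ with $u-a\in U$, it has as a successor an and-node above $g_{u-a}$ and $g^a$.
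\end{itemize}
This graph is acyclic, simulates $P$ and has size $O(2^l|U|+4^l)\le(c\beta)^{l/2}$. \myEnd
\end{proof}

\begin{remark}
Both size bounds also hold for systems of $l$ equations. The solution built in the proof of Lemma~\ref{lem: enc} satisfies every row with equality, so that lemma is unaffected. For the upper bound, let the available steps be the nonzero columns in~$O$. \myEnd
\end{remark}

\subsection{Expansions of Concepts}

\begin{proof}[of Corollary~\ref{cor: concepts}]
Let $C$ be an $(l,B)$-concept. Let $P_C$ be the system with the same relations and numbers and with all of $\{0,1\}^l$ as columns. For a Boolean concept $E$, put $O_E=\{w\mid T_w\sqcap E\textrm{ is satisfiable}\}$. Then $C\sqcap\forall r.E$ is satisfiable iff $P_C[O_E]$ is feasible. Indeed, given an instance of the concept, let $x_w$ be the number of its $r$-successors in $T_w$, truncated at~$B$. Given a solution, take an element with $x_w$ fresh $r$-successors in $T_w$ for each~$w$.

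Hence a graph simulating $P_C$ becomes an expansion of $C$ when each leaf $w$ is relabeled by~$T_w$. Part~2 of Theorem~\ref{thm: main} gives the upper bound.

For the lower bound, let $P$ be the system from part~1, with columns $W$, and let $C$ have the same relations and numbers. Take an expansion of $C$ of size~$s$. Add a leaf for each $w\in W$, and turn each old leaf $D$ into an or-node above those $w$ for which $T_w\sqcap D$ is satisfiable. For $O\subseteq W$, let $E$ be the disjunction of the $T_w$ with $w\in O$. Then $O_E=O$, and the node replacing $D$ is closed for $O$ iff $D\sqcap E$ is unsatisfiable. So the new graph simulates~$P$. Its size is at most $2^{l+2}s$, and $2^{l+2}=\beta^{o(l)}$. \myEnd
\end{proof}

%======================================================================
\section{Concluding Remarks}\label{sec: conc}

We have found the leading term of the exponent for and-or graphs that replace the feasibility test of a state, for $l$ restrictions with numbers up to $2^l$. This has three consequences for the method of~\cite{Nguyen}.
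\begin{itemize}
\item In this range the test can always be replaced by a graph of singly exponential size.
\item The replacement cannot be polynomial in the number of successors, nor of size $2^{O(l)}$. This holds even when all at-least numbers are 1 and all at-most numbers are at most~$l$.
\item Suppose a calculus produces expansions in which each node is identified by a cache key and has $2^{O(l)}$ successors. Then in the worst case its keys need $(1/2-o(1))\,l\log\min(B,l)$ bits as $\min(B,l)\to\infty$. In particular, subsets of a closure of size $O(l)$ do not suffice.
\end{itemize}

Two questions remain open. First, our lower bound counts the whole graph, which must be correct for all statuses of the successors. It does not bound the part that an on-the-fly strategy visits on a single input, and it does not apply to rules that inspect the context~$E$. Second, for numbers far above $2^l$ the lower bound $l^{(1/2-o(1))l}$ still holds, but we do not know whether it can be matched up to a factor polynomial in $\log B$.

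%======================================================================
\end{document}
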